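# Three Unlabeled Frequencies: Identifiability of Single-Point Damage Labels on an Unknown Beam Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Drive-by monitoring scales only if damage on a new bridge can be diagnosed without labels from that bridge. Domain adaptation attempts this, but its risk bounds contain a term that unlabeled data do not control. They leave open whether such data determine the damage labels at all.

We answer this question for undamped linear bridges carrying one added point mass. A record consists of the three lowest natural frequencies, and the unlabeled records cover a continuum of damage states. Let the bridge be a simply supported Euler–Bernoulli beam with unknown smooth density and rigidity. If the damage states fill the span and a known severity interval, the set of exact records determines the beam up to mirror image, whatever the label distribution. Each damaged record then has at most one label on each side of the node of the second mode. Suppose instead that the set of damage states is unknown, but contains a healthy state and an open patch meeting that node. The ambiguity is then exactly the mirror image and an explicit three-parameter family, and two frequencies do not suffice. For other structural forms, under nondegeneracy and growth conditions, such data determine a normalized receptance to infinite order at a node. A minimum-distance learner is consistent on compact classes of beams. We obtain no convergence rate.

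## 1 Introduction

Most bridges will never be instrumented, and almost none will come with vibration records labeled by damage location and severity. A passing vehicle can measure the low natural frequencies of many bridges cheaply (Yang et al., 2004). The remaining obstacle is to interpret the measurements on a bridge that has neither labels nor a calibrated model.

Unsupervised domain adaptation addresses this obstacle by aligning features of a labeled source structure with those of an unlabeled target (Gardner et al., 2020; Dardeno et al., 2026). Liu et al. (2021) developed this approach for drive-by data in HierMUD, which detects, localizes and quantifies an added mass. Their risk bound, like that of Ben-David et al. (2010), contains the error of the best joint predictor on the two domains. That error cannot be estimated without target labels, and perfectly aligned features may still predict the wrong labels (Zhao et al., 2019). General identifiability results therefore impose extra structure or side information (Gulrajani and Hashimoto, 2022; Shrestha et al., 2026). In structural health monitoring, the third axiom of Worden et al. (2007) holds that severity generally cannot be learned without supervision.

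The closest exact results supply either the structure or richer data. The λ-curves method recovers one crack from two frequencies of a *known* beam (Fernández-Sáez et al., 2016; Rubio et al., 2018). Wyman and Xi (2023) recover a point from its full local spectrum on a *known* generic manifold. Fingerprint mass spectrometry dispenses with mode shapes but uses calibration particles of *known* mass (Sader et al., 2024). Classical uniqueness theorems for an unknown beam use three *infinite* spectra or comparable data (Barcilon, 1976; Papanicolaou and Kravvaritis, 1997).

Here the bridge, the locations and the severities are all unknown, and each record has three entries. Two difficulties arise:

1) **Unknown coordinates.** The records form a surface in $\mathbb R^3$, with no indication of which records share a location.
2) **Finitely many modes.** The unknown beam consists of two arbitrary functions, and no mode above the third is observed.

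The node of the second mode resolves both. A mass placed there leaves the second frequency unchanged, so these records can be recognized without labels. Along them, the first and third eigenvalues are adjacent roots of one meromorphic function. We show that this pairing of roots determines the function, and then all of its derivatives with respect to location.

The paper makes three contributions:

1) For regular structures of any form, unlabeled records near a node determine the normalized receptance to infinite order there (Theorem 1).
2) For smooth simply supported beams, we find the exact ambiguity when the label set is unknown (Theorem 2), and show that two frequencies then fail (Theorem 4).
3) When the label set is a known rectangle, only the mirror ambiguity survives (Theorem 3). This yields a consistent label-free learner on compact classes (Theorem 5).

To our knowledge, these are the first uniqueness theorems for an unknown nonuniform beam from a fixed number of frequencies of unlabeled damage states.

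Section 2 sets up the model. Section 3 states the identifiability theorems, Section 4 gives the learner, and Section 5 concludes. Proofs are in the Appendix.

## 2 Frequency records and label ambiguity in bridge monitoring

### 2.1 Characterizing the frequencies of a damaged structure

Damage is a mass $q\ge0$ attached at a point $l\in[0,1]$ of a line on the structure. We call $(l,q)$ its *label*.

A *structure* is specified by its eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ (squared circular frequencies) and its mass-normalized modes $\phi_n$ along this line. We assume that $\sum 1/\lambda_n<\infty$ and that $v(l)=(\phi_n(l)/\sqrt{\lambda_n})_n$ is continuous in $\ell^2$.

The damaged eigenvalues $\mu_n(l,q)$ are the reciprocals of the eigenvalues of $\operatorname{diag}(1/\lambda_n)+q\,v(l)v(l)^T$. They are continuous and satisfy $\lambda_{n-1}\le\mu_n\le\lambda_n$. By the rank-one determinant formula, they are the zeros, with multiplicity, of

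$$\Delta(\lambda)\big(1-q\lambda G(l,\lambda)\big),\qquad \Delta(\lambda)=\prod_n\Big(1-\frac{\lambda}{\lambda_n}\Big),\qquad G(l,\lambda)=\sum_n\frac{\phi_n(l)^2}{\lambda_n-\lambda}.\tag{1}$$

Here $G$ is the driving-point receptance. A *record* is $\boldsymbol\mu=(\mu_1,\mu_2,\mu_3)$. A label is *healthy* if $q\,v(l)=0$.

A *node* is a point where $\phi_2=0$ and $\phi_1\neq0$. A structure is *regular* if the following hold.

- **(R1)** The eigenvalues $\lambda_1,\lambda_2,\lambda_3$ are simple.
- **(R2)** There are finitely many nodes. Each is interior, $\phi_1$ and $\phi_2$ are smooth near it, and $\phi_2'\ne0$ and $\phi_3\ne0$ at it.
- **(R3)** Near each node, $\Delta G$ is jointly smooth in $(l,\lambda)$. The function $\Delta$, and every $l$-derivative of $\Delta G$ at the node, is entire in $\lambda$ of order less than one.

Condition (R3) holds for every model with finitely many modes that are smooth near the nodes, whether it describes a truss, a plate or a suspension bridge.

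Near a node we normalize by the first mode:

$$t=\frac{\phi_2(l)}{\phi_1(l)},\qquad p=\frac1{q\,\phi_1(l)^2},\qquad \gamma(t,\lambda)=\frac{\lambda\,G(l,\lambda)}{\phi_1(l)^2}.\tag{2}$$

Then $t$ is a local coordinate, and the frequency equation reads $\gamma(t,\lambda)=p$.

### 2.2 Simply supported beams

A *beam* is a pair $B=(\rho,a)$ of positive functions in $C^\infty[0,1]$, the mass density and the flexural rigidity. Its modes satisfy

$$(a\phi'')''=\lambda\rho\phi,\qquad \phi=\phi''=0\ \text{ at }x=0,1.$$

We take $\phi_1>0$. The *mirror image* of $B$ is obtained by $x\mapsto1-x$.

**Lemma 1.** *Every beam is regular and has exactly one node $l_0$, and $\mu_3(l_0,q)>\lambda_2$ for all $q\ge 0$. The map $(l,q)\mapsto(\mu_1,\mu_2)$ is injective on each of $(0,l_0]\times(0,\infty)$ and $[l_0,1)\times(0,\infty)$.*

*Proof.* See Appendix A.1.

### 2.3 Unlabeled data and their ambiguity

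Let the compact set $R\subset[0,1]\times[0,\infty)$ be the support of the label distribution. The support of the unlabeled distribution is then $\boldsymbol\mu(R)$. Our uniqueness theorems use only this set, so they allow any label distribution with support $R$.

We call $R$ *admissible at a node $l_0$* if it contains a healthy label and a neighborhood of some $(l_0,q_0)$ with $q_0>0$ and $\mu_3(l_0,q_0)>\lambda_2$. The inequality holds for small $q_0$, and always for beams. The neighborhood may be arbitrarily small.

Some ambiguity is unavoidable. Given a diffeomorphism $\sigma$ of $[0,1]$ and a smooth $f>0$, the modes $\tilde\phi_n\circ\sigma=\phi_n/f$ define a structure with the same records after the relabeling

$$(l,q)\longmapsto\big(\sigma(l),\,f(l)^2q\big).\tag{3}$$

This relabeling is hierarchical. The new location depends only on the old location, and the unit of severity depends on the location. We ask whether other ambiguities exist, and how much of (3) the beam equation permits.

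## 3 Identifiability for multi-task unsupervised diagnosis

Tildes refer to a second, competing explanation of the same data.

### 3.1 Structures of arbitrary form

**Theorem 1.** *Let $B$ and $\tilde B$ be regular structures. Let $R$ be admissible at a node $l_0$ of $B$, and let $\tilde R$ be compact and contain a healthy label. Suppose that $\boldsymbol\mu(R)=\tilde{\boldsymbol\mu}(\tilde R)$.*

*Then, for some node of $\tilde B$ and one choice of the sign of $\tilde\phi_2$,*

$$\partial_t^j\gamma(0,\cdot)=\partial_t^j\tilde\gamma(0,\cdot)\qquad\text{for all }j\ge0.\tag{4}$$

*If $\gamma$ and $\tilde\gamma$ are also analytic in $t$ on a fixed interval about $0$, there are a local diffeomorphism $\sigma$ and a function $f>0$ such that $\tilde{\boldsymbol\mu}(\sigma(l),f(l)^2q)=\boldsymbol\mu(l,q)$ for all $l$ near $l_0$ and all $q$.*

*Proof.* See Appendix A.2.

Three observed frequencies thus determine every frequency whose mode does not vanish to infinite order at the node. In the analytic case, (3) is the only local ambiguity, and no equation of motion is needed to see this.

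### 3.2 Combining the local result with the beam equation

Given a beam $(\rho,a)$, consider functions $f_1,f_2$ and constants $e_1,e_2$ with

$$af_1''=e_1x,\qquad af_2''=e_2(1-x),\qquad f_1(0)=f_2(1)=0,\qquad e_1f_2(0)+e_2f_1'(0)=0.\tag{5}$$

Put $f=f_1+f_2$ and $\sigma=f_1/f$, and require $f>0$ and $\sigma'>0$ on $[0,1]$. Define a new beam by

$$\tilde\rho\circ\sigma=\frac{\rho f^2}{\sigma'},\qquad \tilde a\circ\sigma=af^2\sigma'^3.\tag{6}$$

The free parameters are $f_1'(0)$, $f_2(0)$ and $e_1$. The values $(1,1,0)$ give the identity, and all nearby values are allowed. Changes of variables of this general kind are a known source of isospectral beams (Gottlieb, 1987).

**Theorem 2.** *Let $B$ and $\tilde B$ be beams. Let $R$ be admissible for $B$, and let $\tilde R$ be compact and contain a healthy label. If $\boldsymbol\mu(R)=\tilde{\boldsymbol\mu}(\tilde R)$, then $\tilde B$ or its mirror image is given by (5)–(6).*

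*Conversely, every beam (6) satisfies $\tilde\mu_n(\sigma(l),f(l)^2q)=\mu_n(l,q)$ for all $n$, $l$ and $q$.*

*Proof.* See Appendix A.3.

The theorem has two consequences:

1) A small patch of records, together with the healthy record, determines the beam over its *whole* span up to three numbers and a reflection. The coefficients need not be analytic.
2) Higher frequencies cannot reduce this ambiguity.

In domain adaptation, the source and target normally share a label set. That assumption removes the three parameters.

**Theorem 3.** *Let $R=[0,1]\times[q_-,q_+]$ with $0\le q_-<q_+<\infty$. If two beams satisfy $\boldsymbol\mu(R)=\tilde{\boldsymbol\mu}(R)$, they are equal or mirror images.*

*Proof.* See Appendix A.4.

Once left and right are fixed, the unlabeled data therefore determine the entire map from labels to records. Target labels could add nothing about this map. The source bridge enters only through $R$, so identifiability does not depend on the direction of transfer.

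### 3.3 Characterizing the limits of identification

Theorems 1 and 2 fail if the third frequency is dropped.

**Theorem 4.** *Let two beams have the same $\lambda_1$ and $\lambda_2$. There are label distributions with admissible supports under which $(\mu_1,\mu_2)$ has the same law for both beams. If $\lambda_3\ne\tilde\lambda_3$, the two beams group these records by location differently. Such pairs of beams exist.*

*Proof.* See Appendix A.5.

The beam results also hold when the damage is known to be an open crack, modeled by the slope jump $[u'](l)=q\,a(l)u''(l)$. The moment $M=au''$ then satisfies

$$(\rho^{-1}M'')''=\lambda\,(a^{-1}+q\delta_l)\,M,\qquad M=M''=0\ \text{ at }x=0,1.$$

This is the added-mass problem for the beam $(1/a,1/\rho)$, a known duality (Fernández-Sáez et al., 2016). It also shows that frequencies cannot reveal the *type* of damage on an unknown beam. Within our model, the axiom of Worden et al. (2007) is thus correct about type, while Theorem 3 gives an exception for severity.

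## 4 A label-free learner

Let $R$ be as in Theorem 3, and let $\mathcal B$ be a set of beams that is compact in $C^\infty$. We observe records $X_1,\dots,X_N$ of an unknown $B\in\mathcal B$, each with error at most $\eta$. Suppose that every point of $R$ lies within distance $r$ of one of their hidden labels. For independent labels with a density bounded below, $r=O(\sqrt{\log N/N})$ with high probability.

The learner has two steps:

1) **Fitting.** Choose $\hat B\in\mathcal B$ to minimize the Hausdorff distance between $\boldsymbol\mu_{\hat B}(R)$ and $\{X_1,\dots,X_N\}$.
2) **Prediction.** For a new record $X$, choose $\hat y\in R$ to minimize $|\boldsymbol\mu_{\hat B}(\hat y)-X|$.

**Theorem 5.** *There are a constant $K$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on $\mathcal B$ and $R$, such that, after mirroring $\hat B$ if necessary,*

$$\|\hat\rho-\rho\|_\infty+\|\hat a-a\|_\infty\le\omega(2\eta+2Kr).$$

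*Fix $y\in R$, and let $X$ be its record with error at most $\eta$. With the same orientation, the distance from $\hat y$ to $\{y'\in R:\boldsymbol\mu_B(y')=\boldsymbol\mu_B(y)\}$ tends to zero as $\eta+r\to0$.*

*Proof.* See Appendix A.6.

By Lemma 1, this set has at most two elements unless $y$ is healthy. A supervised learner cannot distinguish them from the record either. By bounded convergence, the mean distance to the set tends to zero under any target label distribution on $R$. No joint-error term remains.

## 5 Conclusion and Future Work

For a smooth simply supported beam with one point defect of known type, three unlabeled frequencies and a known label rectangle determine the bridge up to mirror image. Without the rectangle, an admissible patch leaves exactly three further parameters undetermined. The local mechanism does not depend on the structural form.

The results have four limitations. We assume an undamped model whose frequencies have already been extracted from the vehicle signal. We need a continuum of damage states, so the thirteen discrete states in the experiment of Liu et al. (2021) are not covered. The proof uses analytic continuation and gives no explicit modulus $\omega$, so the reconstruction may be very ill-conditioned. Finally, three frequencies are shown to be necessary only when the label set is unknown. A natural next question is whether a few more frequencies give polynomial stability.

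## Appendix

We use two classical results.

**Oscillation** (Gantmacher and Krein, 2002). A simply supported beam with mass measure $\rho\,dx+q\delta_l$, $q\ge0$, has simple eigenvalues. Its $n$th mode $\psi_n$ has exactly $n-1$ zeros in $(0,1)$, all of them sign changes. Consecutive modes have no common zero in $(0,1)$. A nontrivial combination of $\psi_1$ and $\psi_2$ has at most one zero there.

**Phragmén–Lindelöf** (Levin, 1996). An entire function is constant if it has order less than $1$ and is bounded on the real line, or if it has order less than $1/2$ and is bounded on a ray.

A smooth function is *flat* at a point if its Taylor series there is zero.

### A.1 Proof of Lemma 1

We first show that $W=\psi_1\psi_2'-\psi_1'\psi_2$ has no zero in $(0,1)$. Otherwise some $u=\psi_2-c\psi_1$ has a double interior zero. By Rolle's theorem, $M=au''$ has two interior zeros, in addition to those at $0$ and $1$.

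Now $M''$ is the mass measure times $\mu_2\psi_2-c\mu_1\psi_1$, which has at most one interior zero. If it keeps its sign, $M$ is strictly convex or strictly concave and cannot have four zeros. So we may assume that $M$ is strictly convex on $[0,x_*]$ and strictly concave on $[x_*,1]$. Each interval contains at most two zeros, so each contains exactly two and $M(x_*)\neq0$. Convexity then gives $M(x_*)>0$ and concavity gives $M(x_*)<0$, a contradiction.

Taking $q=0$ gives (R1), (R2) and uniqueness of the node. The Green function is a finite sum of products of solutions of initial value problems, divided by the characteristic determinant, which is a constant multiple of $\Delta$. These solutions and their $x$-derivatives are entire in $\lambda$ of order at most $1/4$. This gives (R3).

With a mass at $l_0$, the function $\phi_2$ is still a mode and has one zero. Hence $\mu_2=\lambda_2<\mu_3$.

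For injectivity we follow the λ-curves idea of Fernández-Sáez et al. (2016). Fix $\mu_1\in(0,\lambda_1)$. Its level set is the graph $q=1/(\mu_1G(l,\mu_1))$, $0<l<1$. For mass-normalized modes, first-order perturbation gives

$$d\mu_i=-\mu_i\big(\psi_i(l)^2\,dq+2q\,\psi_i(l)\psi_i'(l)\,dl\big).$$

Along the level set, therefore, $d\mu_2/dl=-2q\mu_2\,\psi_2(l)W(l)/\psi_1(l)$. If $\psi_2(l)=0$, then $\psi_2$ is an undamaged mode with one zero, so $l=l_0$. Thus $\mu_2$ is strictly monotone on each side of $l_0$. ∎

### A.2 Proof of Theorem 1

**Adjacent roots.** Fix a node $l_0$, and put $F=\gamma(0,\cdot)$. Then $F(0)=0$ and, away from the poles,

$$F'(\lambda)=\sum_n\frac{\lambda_n\,\phi_n(l_0)^2}{\phi_1(l_0)^2(\lambda_n-\lambda)^2}>0.$$

The poles are real and simple, and the first two are $\lambda_1$ and $\lambda_3$. Write $F=\tan\theta$, with $\theta$ real-analytic on $\mathbb R$ and $\theta'>0$. Define

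$$\tau(z)=\theta^{-1}(\theta(z)+\pi).$$

The map $\tau$ is real-analytic on an interval containing $(-\infty,\lambda_1]$. It sends a root of $F=p$ to the next root, and $\tau(\lambda_1)=\lambda_3$.

**Lemma 2.** *Let $h$ be a quotient of entire functions of order less than one, with all poles in $[\lambda_3,\infty)$ and $h(0)=0$. If $h\circ\tau=h$ on an open interval, then $h\equiv0$.*

*Proof.* By analytic continuation, $h\circ\tau=h$ on the whole domain of $\tau$. In particular, $h(\lambda_3)=h(\lambda_1)$ is finite, so $h$ is bounded on $[\lambda_1,\lambda_3]$. Every $z\ge\lambda_3$ is an iterate under $\tau$ of a point of this interval. Every $z<\lambda_1$ is mapped into the interval by $\tau$. Thus $h$ is bounded on $\mathbb R$ and has no poles. It is entire of order less than one, hence constant, hence zero. ∎

**Coordinates near a node.** At $(l_0,q_0)$ with $q_0>0$, the damaged eigenvalues below $\lambda_3$ are some $z_0\in(0,\lambda_1)$, the unchanged $\lambda_2$, and $\tau(z_0)\in(\lambda_1,\lambda_3)$. Assume $\mu_3>\lambda_2$, that is, $\tau(z_0)>\lambda_2$.

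Since $F'>0$, we may use $t$ and $z=\mu_1$ as coordinates on nearby labels, with $p=\gamma(t,z)$. The third eigenvalue is the smooth solution $\nu(t,z)$ of

$$\gamma(t,\nu)=\gamma(t,z),\qquad \nu(0,z)=\tau(z).\tag{7}$$

The function $\gamma^\circ=\gamma-\lambda t^2/(\lambda_2-\lambda)$ is regular at $\lambda_2$. The second eigenvalue solves

$$(\lambda_2-\mu_2)\big(p-\gamma^\circ(t,\mu_2)\big)=\mu_2t^2.\tag{8}$$

At $t=0$, the second factor is $F(\tau(z))-F(\lambda_2)>0$. The implicit function theorem gives a smooth $\mu_2(t,z)$, and $\lambda_2-\mu_2=s^2$, where

$$s=t\,\beta(t,z),\qquad \beta=\Big(\frac{\mu_2}{p-\gamma^\circ(t,\mu_2)}\Big)^{1/2}>0.\tag{9}$$

So $(s,z)$ are also smooth coordinates on the labels. In them,

$$\boldsymbol\mu=\big(z,\ \lambda_2-s^2,\ \Psi(s,z)\big)\tag{10}$$

for a smooth function $\Psi$. Changing the sign of $\phi_2$ changes the signs of $t$ and $s$.

**Lemma 3.** *Let two regular structures have the same $\lambda_1,\lambda_2,\lambda_3$, and coordinates (10) centered at the same $z_0$. If $\tilde\Psi-\Psi$ is flat at $(0,z_0)$, then (4) holds.*

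*Proof.* Let $h_j(\lambda)$ be the coefficient of $t^j$ in the Taylor series of $\tilde\gamma-\gamma$. By (2), both functions contain the terms $\lambda/(\lambda_1-\lambda)$ and $\lambda t^2/(\lambda_2-\lambda)$, and these cancel. So all poles of $h_j$ lie in $[\lambda_3,\infty)$. Also $h_j(0)=0$, and (R3) gives the growth condition of Lemma 2. It suffices to show, by induction on $j$, that $h_j\circ\tau=h_j$ near $z_0$.

For $j=0$, the analytic function $\tilde\tau-\tau=(\tilde\Psi-\Psi)(0,\cdot)$ is flat at $z_0$, so it vanishes nearby. Both $F$ and $\tilde F$ are then invariant under $\tau$, and so is $h_0=\tilde F-F$.

Let $j\ge1$, and assume $h_0=\dots=h_{j-1}=0$. Then $\tilde\gamma-\gamma=t^jh_j+O(t^{j+1})$, locally uniformly away from the poles. Compare the two structures at the same $(t,z)$. Equation (7) gives

$$\tilde\nu-\nu=t^j\,\frac{h_j(z)-h_j(\tau(z))}{F'(\tau(z))}+O(t^{j+1}).\tag{11}$$

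The coefficients of (8) differ by $O(t^j)$. Hence $\tilde\beta-\beta=O(t^j)$, and (9) gives $\tilde s-s=O(t^{j+1})$. Now write

$$\tilde\nu-\nu=\big[\tilde\Psi(\tilde s,z)-\tilde\Psi(s,z)\big]+(\tilde\Psi-\Psi)(s,z).$$

The first term is $O(t^{j+1})$, and the second is flat at $(t,z)=(0,z_0)$. So the coefficient of $t^j$ in (11) is flat at $z_0$. It is analytic in $z$, and therefore vanishes near $z_0$. ∎

**Completion of the proof.** The healthy record is the coordinatewise maximum of each data set. Hence $\lambda_i=\tilde\lambda_i$ for $i\le3$.

Consider a label $(\tilde l,\tilde q)$ of $\tilde B$ whose record is $\boldsymbol\mu(l_0,q_0)=(z_0,\lambda_2,\tau(z_0))$. Its spectrum omits $\lambda_1$, so $\tilde q>0$ and $\tilde\phi_1(\tilde l)\ne0$. Its spectrum contains $\lambda_2$, so (1) forces $\tilde\phi_2(\tilde l)=0$. Thus $\tilde l$ is a node, and $z_0$ determines $\tilde q$. There are finitely many such labels. Each has $\tilde\mu_3>\lambda_2$, and hence coordinates (10) with some function $\tilde\Psi_i$.

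By compactness of $\tilde R$, every nearby record of $B$ comes from a label in one of these coordinate patches. Comparing the two expressions (10) gives

$$\prod_i\prod_{\epsilon=\pm1}\big(\Psi(s,z)-\tilde\Psi_i(\epsilon s,z)\big)=0\qquad\text{near }(0,z_0).$$

Formal power series form an integral domain, so one factor is flat at $(0,z_0)$. Absorb its sign $\epsilon$ into $\tilde\phi_2$ and apply Lemma 3. This proves (4).

In the analytic case, $\gamma=\tilde\gamma$ on an interval of values of $t$. Set $\sigma=\tilde t^{-1}\circ t$ and $f=|\phi_1/(\tilde\phi_1\circ\sigma)|$. The relabeling (3) preserves $t$ and $p$, so it preserves $1-q\lambda G$. Since $\Delta$ and $\tilde\Delta$ have the same zeros in $(0,\lambda_3]$, it preserves $\boldsymbol\mu$. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *If two beams satisfy (4), their spectra coincide. Moreover, for suitable signs of the $\tilde\phi_n$ with $n\ge3$, there are a smooth diffeomorphism $\sigma$ of $[0,1]$ and a smooth $f>0$ such that $\tilde\phi_n\circ\sigma=\phi_n/f$ for all $n$.*

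Step 3 below adapts the entire-function argument of Bennewitz (2001).

*Proof. Step 1: spectral data at the node.* Let $w_n=\phi_n/\phi_1$, as a function of $t$. The residue of $\gamma$ at $\lambda_n$ is $-\lambda_nw_n(t)^2$. The Taylor series of $w_n$ is nonzero, because $\phi_n$ is a nontrivial solution of a fourth-order ODE. Thus (4) gives equal spectra and $\tilde w_n^2=w_n^2$ as formal series. Choose the signs so that $\tilde w_n=w_n$ as formal series.

Apply the Liouville transformation

$$\xi=\int_{l_0}^x(\rho/a)^{1/4}\,dx,\qquad y=(\rho^3a)^{1/8}u.$$

It is unitary onto $L^2(I)$, for an interval $I$ with $0$ in its interior. The beam operator becomes

$$Ly=y''''+(Py')'+Qy,$$

with smooth $P$ and $Q$. At each end the conditions are $y=0$ and $y''=\kappa y'$, with a constant $\kappa$ depending on the end.

Let $y_n$ be the transformed modes, and put $Jy=(y,y',y'',y''')(0)$. Since $y_n=y_1\,w_n(t)$, there is an invertible matrix $T$, independent of $n$, such that

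$$J\tilde y_n=T\,Jy_n.\tag{12}$$

Define a unitary map $U:L^2(I)\to L^2(\tilde I)$ by $Uy_n=\tilde y_n$.

*Step 2: estimates on the negative axis.* Let $\lambda=-4k^4$ with $k$ large, and let $Ly=\lambda y$. The vector $Y=(y,y'/k,y''/k^2,y'''/k^3)$ satisfies $Y'=(kA+O(1/k))Y$, where $A$ is constant with eigenvalues $\pm1\pm i$. Use a norm in which its eigenvectors are orthonormal. Gronwall's inequality gives

$$|Y(\xi)|\le Ce^{k|\xi|}|Y(0)|.\tag{13}$$

Split $Y=Y_++Y_-$ according to the sign of the real part of the eigenvalues. A combination of $e^{(-1\pm i)\xi}$ that vanishes at a point together with its second derivative is zero. So if $y$ satisfies the left end conditions, then $|Y_-|\le C_0|Y_+|$ at that end, with $C_0$ independent of large $k$.

We have $(|Y_\pm|^2)'=\pm2k|Y_\pm|^2+O(|Y|^2/k)$. The cone $|Y_-|\le C_0|Y_+|$ is therefore invariant as $\xi$ increases, and inside it $(\log|Y_+|)'=k+O(1/k)$. Consequently, for such solutions and $r>0$,

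$$|Y(0)|\le Ce^{-kr}|Y(r)|.\tag{14}$$

The reflected estimate holds for the right end conditions.

*Step 3: $U$ preserves distance from the node.* Let $0<r'<r$. Take $g\in L^2(I)$ supported in $\xi>r$, and $\tilde g\in L^2(\tilde I)$ supported in $|\xi|<r'$, both real. Put $y_\lambda=(L-\lambda)^{-1}g$. Let $\tilde u_\lambda$ solve the differential equation $\tilde L\tilde u=\lambda\tilde u$ with initial data $J\tilde u_\lambda=TJy_\lambda$. Define

$$Z(\lambda)=\langle\tilde u_\lambda,\tilde g\rangle-\langle(\tilde L-\lambda)^{-1}Ug,\tilde g\rangle.$$

By (12), both terms have residue $-\langle g,y_n\rangle\langle\tilde y_n,\tilde g\rangle$ at $\lambda_n$. So $Z$ is entire.

Since $\lambda_n\ge cn^4$, every large annulus $\varrho\le|\lambda|\le2\varrho$ contains a centered circle at distance at least one from the spectrum. On that circle, $\|y_\lambda\|_{H^4}=O(\varrho)$, and Gronwall's inequality gives $|Z|\le\exp(C\varrho^{1/4})$. Thus $Z$ has order at most $1/4$.

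For $\lambda<0$, the norm $\|y_\lambda\|_{H^4}$ is bounded. On $\xi<r$, the function $y_\lambda$ solves the homogeneous equation with the left end conditions. Hence (14), followed by (13) for $\tilde L$, gives

$$\langle\tilde u_\lambda,\tilde g\rangle=O\big(k^3e^{-k(r-r')}\big).$$

The second term of $Z$ also tends to zero as $\lambda\to-\infty$. By Phragmén–Lindelöf, $Z\equiv0$. It follows that

$$\langle Ug,\tilde g\rangle=\lim_{\lambda\to-\infty}(-\lambda)\langle(\tilde L-\lambda)^{-1}Ug,\tilde g\rangle=\lim_{\lambda\to-\infty}(-\lambda)\langle\tilde u_\lambda,\tilde g\rangle=0.$$

The same argument applies to $g$ supported in $\xi<-r$, and to $U^{-1}$. So $U$ intertwines multiplication by the indicator of $\{|\xi|>r\}$, for every $r$.

*Step 4: $U$ is the identity or the reflection.* Extend the modes by zero, and set $V_n(r)=(y_n(r),y_n(-r))$ for $r>0$. Step 3 gives $\int_{|\xi|>r}y_ny_m=\int_{|\xi|>r}\tilde y_n\tilde y_m$. Differentiating in $r$,

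$$V_n(r)\cdot V_m(r)=\tilde V_n(r)\cdot\tilde V_m(r)\qquad\text{for all }n,m.\tag{15}$$

Let $r_1\le r_2$ be the distances from $0$ to the ends of $I$. In the interior, $y_1>0$, and $y_2$ changes sign exactly at $0$. Thus $V_1\ne0$ exactly when $r<r_2$, and $V_1,V_2$ are independent exactly when $r<r_1$. By (15), both beams have the same $r_1$ and $r_2$. Also by (15), on $(0,r_1)$ we have $\tilde V_n=H(r)V_n$, where $H$ is a smooth orthogonal matrix independent of $n$.

Both $V_n$ and $\tilde V_n$ satisfy equations of the form $V''''+(\text{terms of order}\le2)=\lambda_nV$. Substituting $\tilde V_n=HV_n$ and subtracting gives

$$4H'V_n'''+A_2V_n''+A_1V_n'+A_0V_n=0,$$

with matrices $A_i(r)$ independent of $n$. The modal expansion of a smooth function supported in the interior of $I$ converges in $H^4$, hence in $C^3$. So this relation holds for every such function. Its derivatives at $r$ and $-r$ are arbitrary, and therefore $H'=0$.

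Letting $r\to0$ in $\tilde V_1=HV_1$ shows that $H$ fixes $(1,1)$. Thus $H$ is the identity or the swap. Reflect $\tilde I$ in the second case. Then $\tilde y_n=y_n$ on $[-r_1,r_1]$.

If $r_1<r_2$, the zero of $y_1$ at distance $r_1$ shows that both intervals end on the same side. On the remaining part, (15) reads $y_1y_n=\tilde y_1\tilde y_n$ with $y_1,\tilde y_1>0$. Taking $n=1$ first gives $\tilde y_n=y_n$ there too. Undoing the Liouville transformations proves the lemma. ∎

**Classification.** Under the hypotheses of Theorem 2, Lemma 1 and Theorem 1 give (4). Apply Lemma 4, and mirror $\tilde B$ if necessary so that $\sigma'>0$.

The map $u\mapsto\tilde u$ defined by $\tilde u\circ\sigma=u/f$ is unitary and intertwines the beam operators. It therefore intertwines their differential expressions and their end conditions. Unitarity and comparison of the leading coefficients give (6).

The functions $\tilde x$ and $1-\tilde x$ solve the static equation of $\tilde B$, with the left and right end conditions respectively. Their preimages are $f_1=f\sigma$ and $f_2=f(1-\sigma)$. These consequently satisfy all of (5) except possibly its last equation.

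For static solutions $u$ and $w$, the bracket

$$[u,w]=(au'')'w-au''w'-(aw'')'u+aw''u'$$

is constant. It equals $\int_0^1w\,(a(\chi u)'')''dx$ for any smooth $\chi$ that is $0$ near $x=0$ and $1$ near $x=1$. Hence the map $u\mapsto\tilde u$ preserves it. Since $[\tilde x,1-\tilde x]=0$, evaluation at $x=0$ gives

$$0=[f_1,f_2]=e_1f_2(0)+e_2f_1'(0).$$

**Converse.** Given (5)–(6), transport the operator of $B$ by the unitary map $\tilde u\circ\sigma=u/f$. By formal self-adjointness and (6), the transported expression has the form

$$\tilde\rho^{-1}\big[(\tilde a\tilde u'')''+(b\tilde u')'+c\tilde u\big].$$

It annihilates $1$ and $\tilde x$, so $c=0$ and $b$ is constant. The bracket of $\tilde x$ and $1$ for this expression is $b$. By invariance, $b=[f_1,f]=[f_1,f_2]=0$.

The transported end conditions have the form $\tilde u=0$, $\tilde u''=\kappa\tilde u'$. They are satisfied by $\tilde x$ on the left and by $1-\tilde x$ on the right, so $\kappa=0$ at both ends. Thus $\tilde B$ has the same eigenvalues as $B$, with modes $\tilde\phi_n\circ\sigma=\phi_n/f$. Formula (1) completes the proof. ∎

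### A.4 Proof of Theorem 3

Labels with $l=0$ are healthy, so $\lambda_i=\tilde\lambda_i$ for $i\le3$. As in A.2, the records with $\mu_1<\lambda_1$ and $\mu_2=\lambda_2$ come only from the node. For either beam, their least value of $\mu_1$ occurs at $q=q_+$. Call this common value $z_+$.

Use the coordinates (10) at $(0,z_+)$ for both beams. The constraint $q\le q_+$ becomes $z\ge m(s)$ for $B$, and $z\ge\tilde m(s)$ for $\tilde B$. Here $m$ and $\tilde m$ are smooth, with $m(0)=\tilde m(0)=z_+$.

Put $E_\epsilon(s,z)=\Psi(s,z)-\tilde\Psi(\epsilon s,z)$. Let $\mathcal E$ be the set of signs $\epsilon$ for which $E_\epsilon$ is flat at $(0,z_+)$. If $\epsilon\notin\mathcal E$, some derivative of $E_\epsilon$ is nonzero throughout a neighborhood of $(0,z_+)$. The zero set of $E_\epsilon$ is then nowhere dense in that neighborhood.

The data sets are equal. So each nearby $(s,z)$ with $z\ge m(s)$ satisfies $E_\epsilon(s,z)=0$ and $z\ge\tilde m(\epsilon s)$ for some sign $\epsilon$. Discarding the nowhere dense sets and taking limits shows that $\mathcal E\ne\emptyset$ and gives the first inequality below. Exchanging the beams gives the second:

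$$m(s)\ge\min_{\epsilon\in\mathcal E}\tilde m(\epsilon s),\qquad \tilde m(s)\ge\min_{\epsilon\in\mathcal E}m(\epsilon s).$$

If $\mathcal E=\{\epsilon\}$, then $m(s)=\tilde m(\epsilon s)$ near $0$. If $\mathcal E=\{\pm1\}$, then $\min_\pm m(\pm s)=\min_\pm\tilde m(\pm s)$. When finitely many closed sets cover an interval, one of them has interior. In both cases, therefore, $m(s)=\tilde m(\epsilon s)$ on an open interval for some $\epsilon\in\mathcal E$.

Absorb this sign into $\tilde\phi_2$ and apply Lemmas 3 and 4. The resulting relabeling (3) preserves $t$ and $p$, and hence $s$ and $z$. It maps an arc of the edge $q=q_+$ into the edge $\tilde q=q_+$. Thus $f=1$ on an interval.

Mirror $\tilde B$ if necessary. By the classification in A.3, $(af'')''=0$, so $f\equiv1$. Then $f_1=\sigma$ and $f_2=1-\sigma$, and (5) gives $e_1x=-e_2(1-x)$ for all $x$. Hence $e_1=e_2=0$ and $\sigma(x)=x$. By (6), $\tilde B=B$. ∎

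### A.5 Proof of Theorem 4

Fix $z_0\in(0,\lambda_1)$. Each beam has coordinates $(s,z)$ around its node label with $\mu_1=z_0$, and in both, $(\mu_1,\mu_2)=(z,\lambda_2-s^2)$. Give $(s,z)$ the uniform law on a small square centered at $(0,z_0)$, and add an atom at a healthy label. The supports are admissible, and the two laws of $(\mu_1,\mu_2)$ agree.

Suppose that the correspondence $(\tilde s,\tilde z)=(\pm s,z)$ preserved the curves of constant location. Then $\tilde t=\pm t\beta/\tilde\beta$ would depend only on $t$, so $\beta(0,z)/\tilde\beta(0,z)$ would be constant. By (9),

$$\tilde F(z)-\tilde F(\lambda_2)=C\big(F(z)-F(\lambda_2)\big)$$

on an interval, for some $C>0$. By analytic continuation, $F$ and $\tilde F$ would have the same poles. This forces $\lambda_3=\tilde\lambda_3$.

For existence, take $a=1$ and $\rho=1+\sum_{j=1}^3\alpha_j\cos2\pi jx$. At $\alpha=0$ we have $\partial\lambda_n/\partial\alpha_j=\lambda_n\delta_{nj}/2$. By the inverse function theorem, $\lambda_3$ can be varied with $\lambda_1$ and $\lambda_2$ held fixed. ∎

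### A.6 Proof of Theorem 5

By the min–max principle, $B\mapsto\boldsymbol\mu_B$ is continuous in the uniform norm on $R$. Since $H^2\subset C^1$, the map $v(l)$ is Lipschitz, uniformly over $\mathcal B$. So the maps $\boldsymbol\mu_B$ have a common Lipschitz constant $K$.

The sample lies within Hausdorff distance $\eta+Kr$ of $\boldsymbol\mu_B(R)$. By minimality, $\boldsymbol\mu_{\hat B}(R)$ lies within $2\eta+2Kr$ of $\boldsymbol\mu_B(R)$.

Consider all pairs in $\mathcal B$ whose record sets are within Hausdorff distance $\delta$. Let $\omega(\delta)$ be the supremum of their coefficient distance, minimized over mirroring. If $\omega(0+)>0$, compactness gives two beams with equal record sets that are neither equal nor mirror images. This contradicts Theorem 3, and the first assertion follows.

In the chosen orientation, $D=\sup_R|\boldsymbol\mu_{\hat B}-\boldsymbol\mu_B|$ therefore tends to zero as $\eta+r\to0$. The definition of $\hat y$ gives

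$$|\boldsymbol\mu_B(\hat y)-\boldsymbol\mu_B(y)|\le2D+2\eta.$$

Since $R$ is compact, the predictions have limit points, and each of them has the same exact record as $y$. This proves the second assertion. ∎
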